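\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Safe Policies for Many Chance Constraints\\ Need Almost No Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the control of a Markov Decision Process (MDP) with $n$ states whose trajectory must stay in each of $m$ safe sets, each with its own prescribed probability, over a horizon $T$. The two standard treatments of this problem have opposite drawbacks. The union bound needs no memory, but it can tighten the tolerances by a factor $T+1$. State augmentation is exact, but it uses $2^m$ memory states. We show that most of both costs can be avoided at once. (i) A random choice among $m+1$ controllers with $O(\log(nT))$ memory states, i.e., $\log_2\log_2(nT)+O(1)$ bits regardless of $m$, meets every constraint. It earns as much as any history-dependent policy whose tolerances are tightened by a polylogarithmic factor. (ii) A nearly logarithmic factor is necessary. For a fixed factor $\rho\geq1$, the number of bits required is $\min\{m,T\}^{1/\lfloor\rho\rfloor}$, up to a factor $O(\log(nT))$. (iii) Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm guarantees a factor $o(T)$, whatever memory its controllers use. The conservatism of the union bound is therefore a computational obstacle, and not a limitation of small controllers. The main tool is a random perturbation of the Lagrangian value function that leaves few stable points at every state.
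\end{abstract}

\section{Introduction}\label{sec_intro}

A physical system is seldom subject to a single safety requirement. A power network has a limit on every line, and a mobile robot must keep clear of every obstacle and person around it. Each requirement has its own acceptable probability of failure, and the violation of one does not release the controller from the others.

\subsection{Safe reinforcement learning with many constraints}

Paternain, Calvo-Fullana, Chamon and Ribeiro~\cite{paternain} formulate safe Reinforcement Learning (RL) in these terms. The agent maximizes its expected reward subject to $m$ constraints, the $i$-th of which asks that the whole trajectory stay in a set $\mathcal S_i$ with probability at least $1-\delta_i$. They replace these constraints by cumulative ones, to which primal-dual methods apply. The resulting policies are safe and need no memory. However, the relaxation is only guaranteed to retain the policies whose failure probabilities are at most $\delta_i/(T+1)$~\cite[Theorem 1]{paternain}. The gap to the original problem is left open there. It is bounded in~\cite{chen} in terms of a multiplier of the relaxed problem, which depends on the instance.

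The factor $T+1$ arises because a cumulative constraint charges every visit to an unsafe set, while the original constraint charges only the first. The known remedy is to remember which constraints have been violated. For one constraint this takes one bit, and it leads to an exact theory~\cite{schmid,cordiano}. For $m$ constraints it multiplies the state space by $2^m$~\cite{etessami}. We ask how much of this memory is needed to remove the dependence on the horizon.

We show that $O(\log(nT))$ memory states reduce the factor $T+1$ to a polylogarithmic one, for any number of constraints (Section~\ref{sec_guarantees}). The controller does not record the constraints it has violated. It holds a fictitious set of constraints that it treats as already paid for, and exchanges this set when the exchange pays for itself. We construct a potential under which only logarithmically many sets are worth holding at each state.

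We then determine the memory required by a constant factor (Section~\ref{sec_constant}). It changes abruptly at the integers. Up to logarithms and for long horizons, a factor below $2$ requires $m$ bits, a factor in $[2,3)$ requires $\sqrt m$ bits, and so on. Section~\ref{sec_pd} describes a primal-dual method over small controllers and shows that no method improves on the order of the union bound in worst-case polynomial time. Before formalizing the problem, we review related work.

\subsection{Related approaches to control with limited memory}

For several reachability objectives, exact satisfaction is PSPACE-hard and requires exponential memory~\cite{randour}. The search for controllers of a prescribed size is studied in~\cite{delgrange}. We are not aware of earlier bounds on the loss of safety caused by memory between the two extremes above.

The closest results concern other objectives. Rohwedder and Zenklusen~\cite{rohwedder} maximize a submodular reward in an MDP to within a logarithmic factor, with decisions that depend on logarithmically many past states. Theorem~\ref{thm_checkpoint} uses controllers of a similar form, whereas those of Theorem~\ref{thm_main} are in general too small to store even one state. Grandoni et al.~\cite{grandoni} show that a memoryless rule is logarithmically competitive for set cover with independent, identically distributed requests. Our Lagrangian also has a covering cost, but the requests are produced by controlled dynamics and no reward may be lost.

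The proofs borrow several tools. Stable points are those of Ekeland's variational principle~\cite{ekeland}. The use of exponential shifts to control near ties comes from graph decomposition~\cite{mpx,mpvx}. The schedule in Theorem~\ref{thm_checkpoint} is the binomial schedule of Bentley and Saxe~\cite{bentley} and Griewank~\cite{griewank}.

\section{Problem Formulation}\label{sec_problem}

Consider an MDP with a finite state space $\mathcal S$ of size $n$, a finite action space $\mathcal A$, a given initial distribution, and times $t=0,\ldots,T$. The transition probabilities, the rewards $r_t(s,a)$ and the safe sets $\mathcal S_{1,t},\ldots,\mathcal S_{m,t}\subseteq\mathcal S$ may depend on time. A time-invariant model is recovered by including $t$ in the state. We write $[m]=\{1,\ldots,m\}$ and denote by
\begin{equation}
H_t(s)=\{i\in[m]: s\notin\mathcal S_{i,t}\}
\end{equation}
the constraints violated at state $s$ and time $t$. A \emph{policy} $\sigma$ may be randomized and may depend on the entire history. Its value and failure probabilities are
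\begin{align}
V(\sigma)&=\E\Big[\sum_{t=0}^T r_t(s_t,a_t)\,\Big|\,\sigma\Big],\\
p_i(\sigma)&=\Prob\big(i\in H_t(s_t)\text{ for some }t\leq T\,\big|\,\sigma\big).
\end{align}
Given tolerances $\delta\in(0,1]^m$, the safe learning problem is
\begin{equation}\label{eq_problem}
\begin{aligned}
P^\star(\delta)\triangleq\sup_\sigma\quad &V(\sigma)\\
\text{s.t.}\quad &p_i(\sigma)\leq\delta_i,\quad i=1,\ldots,m,
\end{aligned}
\end{equation}
with $P^\star(\delta)=-\infty$ if it is infeasible. We wish to solve~\eqref{eq_problem} with a small augmentation of the state.

\begin{definition}\label{def_controller}
An $L$-state controller keeps a variable $y_t\in[L]$ and is given by deterministic maps
\begin{gather*}
y_0=\phi_0(s_0),\qquad a_t=\pi_t(s_t,y_t),\\
y_{t+1}=\phi_{t+1}(s_t,y_t,s_{t+1}).
\end{gather*}
We denote the set of these controllers by $\Pi_L$ and say that they use $\log_2L$ bits. A mixture draws one controller at the start of the episode and follows it throughout.
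\end{definition}

\begin{definition}\label{def_conservatism}
The class $\Pi_L$ attains conservatism $\rho\geq1$ on an instance of~\eqref{eq_problem} if, for every policy $\sigma$ with $p(\sigma)\leq\delta/\rho$, there is a mixture $\pi$ of controllers in $\Pi_L$ with
\begin{equation}
p(\pi)\leq\delta\quad\text{and}\quad V(\pi)\geq V(\sigma).
\end{equation}
\end{definition}

Definition~\ref{def_conservatism} allows no violation of the tolerances and no additive loss of value. Recording the violated constraints shows that $\Pi_{2^m}$ attains conservatism $1$, and the relaxation of~\cite{paternain} shows that $\Pi_1$ attains conservatism $T+1$. Both statements use the theorem of Derman and Strauch~\cite{derman}: for every policy in a finite MDP there is a randomized, time-dependent Markov policy with the same law of $(s_t,a_t)$ at every $t$. We close this section with a remark on the role of the initial draw.

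\begin{remark}\label{rem_mixture}
A controller whose maps are randomized is a mixture, since its coins can be tossed in advance. Mixtures are stronger, and the difference is needed. Let an MDP return $m^3$ times to a hub, where action $i\in[m]$ leads to a state that violates only constraint $i$. Drawing one action and repeating it gives $p_i=1/m$ for all $i$. Now take a single randomized controller with $L$ memory states. At each visit, select a memory value of probability at least $1/L$ and an action of conditional probability at least $1/m$ given that value. Some action $i$ is selected at $M\geq m^2$ visits. Let $Y$ count those of them at which the memory has the selected value. On average, at most $m$ such visits occur up to the first use of action $i$. Hence $M/L\leq\E Y\leq m+Mp_i$, so that $p_i\geq1/L-1/m$.
\end{remark}

\section{Learning Safe Policies with Bounded Memory}\label{sec_learning}

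We work with the exact probabilities in~\eqref{eq_problem} and restrict only the class of controllers. For $\lambda\in\mathbb R_+^m$, define the Lagrangian, the dual function and the dual value by
\begin{gather}
\mathcal L(\pi,\lambda)=V(\pi)-\lambda^\top(p(\pi)-\delta),\\
d_L(\lambda)=\max_{\pi\in\Pi_L}\mathcal L(\pi,\lambda),\qquad
D_L^\star(\delta)=\inf_{\lambda\geq0}d_L(\lambda).
\end{gather}
Since $\Pi_L$ is finite, optimizing over safe mixtures is a linear program whose dual is the problem above. Thus $D_L^\star(\delta)$ is the best value of a safe mixture, or $-\infty$ if there is none. Apart from nonnegativity the program has $m+1$ constraints, so a basic optimal solution uses at most $m+1$ controllers. It follows that $\Pi_L$ attains conservatism $\rho$ exactly when
\begin{equation}\label{eq_sandwich}
P^\star(\delta/\rho)\leq D_L^\star(\delta)\leq P^\star(\delta).
\end{equation}

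We can therefore fix the multipliers and look for a single good controller. Write $\lambda(Z)=\sum_{i\in Z}\lambda_i$ for $Z\subseteq[m]$. Then
\begin{equation}\label{eq_cover}
\lambda^\top p(\pi)=\E\Big[\lambda\Big(\bigcup_{t=0}^TH_t(s_t)\Big)\,\Big|\,\pi\Big].
\end{equation}
In other words, the agent pays $\lambda_i$ once for the right to violate constraint $i$. The optimal cost to go depends on the set of rights already bought. In the next section we show that few such sets need to be distinguished at any given state.

\section{Safety Guarantees}\label{sec_guarantees}

For positive integers $Q$, $J$ and $L$, define
\begin{equation}\label{eq_constants}
B=4J(2Q)^{1/L}\ln(7JQ^2),\qquad \rho_0=JB(B+1).
\end{equation}
Our guarantees rest on the following lemma. Its statement involves no dynamics, and the functions in it need not be convex or submodular.

\begin{lemma}\label{lem_menus}
Let $\Omega$ be a set of $Q$ elements, and let $\lambda\in\mathbb R^m$ be positive with $\lambda([m])\leq2^J\min_i\lambda_i$. For each $x\in\Omega$, let $H_x\subseteq[m]$ and $u_x:2^{[m]}\to\mathbb R$ satisfy
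\begin{equation}\label{eq_hyp}
u_x(Z)=u_x(Z\cup H_x)+\rho_0\lambda(H_x\setminus Z)
\end{equation}
for all $Z$. Then there are a finite set $\mathcal Z$, a set $Z(z)\subseteq[m]$ and a number $\psi(z)\geq0$ for each $z\in\mathcal Z$, and menus $\mathcal M_x\subseteq\mathcal Z$ such that
\begin{enumerate}[(i)]
\item some $z_\emptyset\in\mathcal Z$ has $Z(z_\emptyset)=\emptyset$ and $\psi(z_\emptyset)=0$;
\item for all $x\in\Omega$ and $z\in\mathcal Z$ there is $z'\in\mathcal M_x$ with
\begin{multline}\label{eq_exchange}
u_x(Z(z'))+\psi(z')+\lambda\big(Z(z')\setminus Z(z)\big)\\
\leq u_x(Z(z))+\psi(z);
\end{multline}
\item $H_x\subseteq Z(z)$ for all $x\in\Omega$ and $z\in\mathcal M_x$;
\item $|\mathcal M_x|\leq L$ for all $x\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_menus}.
\end{proof}

Inequality~\eqref{eq_exchange} says that the agent can always move into the current menu, and that the decrease of $u_x+\psi$ pays for the rights acquired in the move. The potential $\psi$ is the same for all $x$, so these inequalities can be added along a trajectory. This yields our main result.

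\begin{theorem}\label{thm_main}
For an instance of~\eqref{eq_problem}, let
\begin{equation}
Q=n(T+1),\quad \kappa=\frac{\sum_i\delta_i}{\min_i\delta_i},\quad J=\lceil\log_2(2\kappa)\rceil.
\end{equation}
For every $L\geq1$, the class $\Pi_L$ attains conservatism $2\rho_0$ with mixtures of at most $m+1$ controllers. In particular, $L=\lceil\log_2(2Q)\rceil$ memory states attain conservatism
\begin{equation}\label{eq_main}
\rho=O\big(J^3\log^2(2JQ)\big).
\end{equation}
\end{theorem}

\begin{proof}
First let $\lambda$ satisfy the hypothesis of Lemma~\ref{lem_menus}. We construct $\pi\in\Pi_L$ such that, for every policy $\sigma$,
\begin{equation}\label{eq_lagr}
V(\pi)-\lambda^\top p(\pi)\geq V(\sigma)-\rho_0\lambda^\top p(\sigma).
\end{equation}
Let $\Omega=\{0,\ldots,T\}\times\mathcal S$ and $H_{(t,s)}=H_t(s)$. Set $u_{T+1,s}=0$ and
\begin{multline}\label{eq_bellman}
u_{t,s}(Z)=\rho_0\lambda(H_t(s)\setminus Z)+\min_{a\in\mathcal A}\Big\{-r_t(s,a)\\
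+\E\big[u_{t+1,s_{t+1}}(Z\cup H_t(s))\mid s_t=s,a_t=a\big]\Big\}.
\end{multline}
These functions satisfy~\eqref{eq_hyp}. Moreover, \eqref{eq_bellman} is the dynamic programming recursion of the MDP augmented with the set of violated constraints. By~\eqref{eq_cover}, every policy $\sigma$ therefore satisfies
\begin{equation}\label{eq_benchmark}
\E\,u_{0,s_0}(\emptyset)\leq-V(\sigma)+\rho_0\lambda^\top p(\sigma).
\end{equation}

Apply Lemma~\ref{lem_menus} and fix one choice of $z'$ in~\eqref{eq_exchange} for each $(x,z)$. The controller starts from $z_{-1}=z_\emptyset$. At time $t$ it moves from $z_{t-1}$ to the chosen $z_t\in\mathcal M_{(t,s_t)}$, and takes a minimizing action in~\eqref{eq_bellman} for $Z_t=Z(z_t)$. Its memory $y_t$ is the position of $z_t$ in that menu. Since $(t,s_t,y_t)$ determines $z_t$, claim (iv) shows that this controller belongs to $\Pi_L$.

By claim (iii) we have $H_t(s_t)\subseteq Z_t$, and so~\eqref{eq_bellman} gives
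\begin{equation}
\E\,u_{t,s_t}(Z_t)=-\E\,r_t(s_t,a_t)+\E\,u_{t+1,s_{t+1}}(Z_t).
\end{equation}
Substitute this identity in the expectation of~\eqref{eq_exchange} and sum over $t$ to obtain
\begin{multline}\label{eq_telescope}
-V(\pi)+\E\,\psi(z_T)+\E\sum_{t=0}^T\lambda(Z_t\setminus Z_{t-1})\\
\leq\E\,u_{0,s_0}(\emptyset).
\end{multline}
Every violated constraint lies in some $Z_t$, and hence in some $Z_t\setminus Z_{t-1}$. The expected sum in~\eqref{eq_telescope} is thus at least $\lambda^\top p(\pi)$. Together with $\psi\geq0$ and~\eqref{eq_benchmark}, this proves~\eqref{eq_lagr}.

Now let $p(\sigma)\leq\delta/(2\rho_0)$ and take any nonzero $\lambda\geq0$. Put $c=\lambda^\top\delta/\sum_i\delta_i>0$ and $\lambda'_i=\lambda_i+c$. Then $\lambda'^\top\delta=2\lambda^\top\delta$. Since $m\leq\kappa$, we also have
\begin{equation}
\lambda'([m])\leq\kappa c+mc\leq2^J\min_i\lambda_i'.
\end{equation}
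The controller constructed for $\lambda'$ then satisfies
\begin{align}
V(\pi)-\lambda^\top p(\pi)&\geq V(\sigma)-\rho_0\lambda'^\top p(\sigma)\nonumber\\
&\geq V(\sigma)-\lambda^\top\delta.
\end{align}
Hence $d_L(\lambda)\geq V(\sigma)$. This also holds at $\lambda=0$, because $V$ is maximized in $\Pi_1$. We conclude that $D_L^\star(\delta)\geq V(\sigma)$, and the linear program of Section~\ref{sec_learning} supplies the mixture. Finally, $(2Q)^{1/L}\leq2$ for the stated $L$, which gives~\eqref{eq_main}.
\end{proof}

The augmented system in Theorem~\ref{thm_main} has $O(n\log(nT))$ states in place of $n2^m$. The number of constraints and the tolerances affect the conservatism only through $\log\kappa$. Note that $\kappa=m$ for equal tolerances and $\kappa\leq m/\min_i\delta_i$ always. The theorem is also informative for a fixed number of memory states, for which the conservatism is $(nT)^{2/L}$ times a polylogarithmic factor. No mixing, recoverability or strict feasibility is assumed. We have not optimized the constants, and the bound improves on $T+1$ only for long horizons.

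\begin{remark}\label{rem_continuing}
The result extends to continuing tasks with safety required for \emph{all} $t\geq0$. Consider a time-invariant MDP with rewards $\gamma^tr(s,a)$, where $|r|\leq1$ and $\gamma<1$. Choose $T$ with $\gamma^{T+1}/(1-\gamma)\leq\epsilon$ and discard the rewards, but not the constraints, after time $T$. The optimal costs to go still satisfy~\eqref{eq_bellman}. For $t>T$ they are nonnegative and do not depend on $t$, so Lemma~\ref{lem_menus} applies with $Q=n(T+2)$. Sum~\eqref{eq_exchange} up to any time beyond $T$, drop the nonnegative terminal terms and let that time grow. Monotone convergence gives~\eqref{eq_lagr}. The controllers obtained are time invariant after $T+1$, so they form a finite class and the rest of the proof is unchanged. The truncation costs at most $2\epsilon$ in value. For comparison, \cite[Theorem 2]{paternain} certifies safety up to a finite time, with a tightening exponential in that time.
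\end{remark}

\section{Constant Conservatism Requires Polynomially Many Bits}\label{sec_constant}

It is natural to ask whether the factor~\eqref{eq_main} can be replaced by a constant. We show that it cannot, and we then match the resulting lower bound.

\subsection{A lower bound on the memory}

\begin{theorem}\label{thm_lower}
For integers $h,q\geq1$ and $K\geq2$, there is an MDP with zero rewards, $K^h$ states and actions, $m=(qK)^h$ constraints and $T+1=(h+1)q^h$, such that
\begin{enumerate}[(i)]
\item some policy has $p_i=K^{-h}$ for all $i$;
\item every mixture of controllers in $\Pi_L$ has
\begin{equation}
\max_ip_i\geq K^{-h}(h+1-h\beta),
\end{equation}
where
\begin{equation}\label{eq_beta}
\beta=\frac{\log_2L}{q\log_2K}+\frac hq+\frac1{\log_2K}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

To compare this with Theorem~\ref{thm_main}, fix an integer $\alpha\geq1$ and take $K=16$ and $q=h^{\alpha+1}$. For large $h$ we have $(\log_2m)^\alpha\leq q$, and thus $\beta\leq3/4$ whenever $\log_2L\leq(\log_2m)^\alpha$. Controllers with polylogarithmically many bits therefore have conservatism at least
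\begin{equation}
1+h/4=\Omega(\log m/\log\log m).
\end{equation}
These instances have equal tolerances and $n,T\leq m$, so~\eqref{eq_main} is $O(\log^5m)$ on them. Theorem~\ref{thm_main} is in this sense optimal up to the power of the logarithm.

\subsection{A matching construction}

Let $N=\min\{m,T+1\}$. This bounds the number of times at which a trajectory violates a constraint that it has not violated before.

\begin{theorem}\label{thm_checkpoint}
Let $k$ and $\rho$ be positive integers with $\binom{k+\rho}{k}>N$. Then $\Pi_L$ attains conservatism $\rho$ for $L=(N+1)\big(n(T+1)\big)^k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_checkpoint}.
\end{proof}

\begin{corollary}\label{cor_staircase}
Fix a real number $\rho\geq1$. On every instance, conservatism $\rho$ is attained with $O\big(N^{1/\lfloor\rho\rfloor}\log(2n(T+1))\big)$ bits. There are instances with arbitrarily large $N$ on which it requires $\Omega\big(N^{1/\lfloor\rho\rfloor}\big)$ bits.
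\end{corollary}
\begin{proof}
Let $h=\lfloor\rho\rfloor$. For $k=\lceil hN^{1/h}\rceil$ we have $\binom{k+h}{h}\geq(1+k/h)^h>N$, and Theorem~\ref{thm_checkpoint} gives the first claim. For the second, put $\epsilon=h+1-\rho$. In Theorem~\ref{thm_lower} take $K=2^{\lceil3h/\epsilon\rceil}$, any $q>3h^2/\epsilon$ and $\delta_i=\rho K^{-h}$. If $\log_2L\leq q$, then $h\beta<\epsilon$ and no mixture is safe. More than $q$ bits are thus needed, and $q\geq N^{1/h}/2$.
\end{proof}

In particular, approximation by a factor below $2$ saves essentially no memory in the worst case. The large savings of Theorem~\ref{thm_main} appear only when the factor is allowed to grow slowly.

\section{Primal-Dual Algorithm}\label{sec_pd}

By~\eqref{eq_sandwich}, a primal-dual method for~\eqref{eq_problem} can confine its primal step to small controllers. Algorithm~\ref{alg_dual} is the usual dual subgradient method with averaging~\cite{nedic}. The mixture that it returns is of the kind required in Remark~\ref{rem_mixture}.

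\begin{algorithm}[t]
\caption{Dual Descent over Small Controllers}\label{alg_dual}
\begin{algorithmic}[1]
\Require memory size $L$, step size $\eta$, iterations $I$
\State $\lambda^0=0$
\For{$k=0,\ldots,I-1$}
\State $\pi^k\in\arg\max_{\pi\in\Pi_L}\mathcal L(\pi,\lambda^k)$
\State $\lambda^{k+1}=[\lambda^k+\eta(p(\pi^k)-\delta)]_+$
\EndFor
\State \Return the uniform mixture $\bar\pi$ of $\pi^0,\ldots,\pi^{I-1}$
\end{algorithmic}
\end{algorithm}

Suppose that $P^\star(\delta/\rho)$ is finite, with $\rho$ as in Theorem~\ref{thm_main}, and let $W$ bound the difference between the values of any two policies. Since $\mathcal L(\pi^k,\lambda^k)\geq D_L^\star(\delta)$, we have
\begin{equation*}
\|\lambda^{k+1}\|^2\leq\|\lambda^k\|^2+2\eta\big(V(\pi^k)-D_L^\star(\delta)\big)+\eta^2m.
\end{equation*}
Summing over $k$ and using $\eta I(p(\bar\pi)-\delta)\leq\lambda^I$ yields
\begin{align}
V(\bar\pi)&\geq P^\star(\delta/\rho)-\eta m/2,\\
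p_i(\bar\pi)&\leq\delta_i+\sqrt{(2W+\eta m)/(\eta I)}.
\end{align}

These bounds assume that the primal step is solved, including the choice of the memory update. Our construction does not do this efficiently, since it uses the full recursion~\eqref{eq_bellman}. The next result shows that the difficulty is intrinsic. It relies on the standard hypothesis $\mathrm{FPT}\neq\mathrm{W}[1]$. Equivalently, there is no computable $g$ for which the existence of a $k$-clique in a graph with $\nu$ vertices can be decided in time $g(k)\nu^{O(1)}$~\cite{downey}.

\begin{theorem}\label{thm_hard}
Let $\alpha:\mathbb N\to\mathbb N$ be positive and computable, with $\alpha(T)/T\to0$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm, given an explicit MDP and a number $\delta_0$, distinguishes between the following cases.
\begin{enumerate}[(i)]
\item Some controller in $\Pi_1$ has $p_i\leq\delta_0$ for all $i$.
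\item Every policy has $p_i>\alpha(T)\delta_0$ for some $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_hard}.
\end{proof}

For $\alpha(T)=T+1$, the two cases are distinguished by a linear program. It suffices to test whether the expected number of violations of every constraint can be kept at most $(T+1)\delta_0$. Hence, among polynomial-time methods whose guarantee depends on the horizon alone, the relaxation of~\cite{paternain} has the optimal order.

\section{Conclusions}

We have studied the memory needed to keep a trajectory in many safe sets with prescribed probabilities. Mixtures of controllers with logarithmically many memory states satisfy all the constraints and lose no value against policies whose tolerances are smaller by a polylogarithmic factor. A constant factor $\rho$ requires a polynomial number of bits, with exponent exactly $1/\lfloor\rho\rfloor$. The factor $T+1$ of the union bound is thus avoidable for small controllers, although its order is unavoidable for efficient worst-case algorithms. We do not know the correct power of the logarithm in Theorem~\ref{thm_main}, or whether mixtures of memoryless controllers already attain a polylogarithmic factor.

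\appendix

\subsection{Proof of Lemma~\ref{lem_menus}}\label{app_menus}

The elements of $\mathcal Z$ are sets split into $J$ blocks. Blocks at higher levels have a lower unit price but a larger fixed penalty. We first show that (i)--(iii) hold for any penalties in a given range, and then choose the penalties at random to obtain (iv). Define
\begin{equation}
\Delta=B(B+1),\quad\theta_j=(J-j)\Delta,\quad w_j=\lambda([m])B^{j-J}.
\end{equation}
Notice that $\theta_0=\rho_0$, and that $w_0<\min_i\lambda_i$ because $B>2$.

\emph{Construction.} For $P\subseteq[m]$, let $f_{x,0}(P)=u_x(P)$. For $j=1,\ldots,J$, let
\begin{equation}
f_{x,j}(P)=\min_{X\subseteq[m]}\{u_x(P\cup X)+\theta_j\lambda(X)\},
\end{equation}
and fix a minimizer $X_{x,j}(P)$. We build a tree whose root, at level $J+1$, is the empty sequence. A node $v$ at level $j+1$ is a sequence of blocks $(X_J,\ldots,X_{j+1})$, with union $Z(v)$. If $j\geq1$, its children are obtained by appending one block
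\begin{equation}
X_j\in\{\emptyset\}\cup\{X_{x,j}(Z(v)):x\in\Omega\}.
\end{equation}
Let $\mathcal Z$ be the set of leaves, which are at level $1$.

Each node at level $j\leq J$ receives a penalty in $[0,w_{j+1}]$, equal to zero if its last block is empty. Let $\psi(v)$ be the sum of $\theta_j\lambda(X_j)$ over the blocks of $v$, plus the penalties on the path from the root to $v$. The leaf with only empty blocks establishes (i).

For a leaf $z$, write $E_x(z)=u_x(Z(z))+\psi(z)$. Let $\mathcal M_x$ consist of the leaves that are \emph{stable} at $x$, meaning that
\begin{equation}\label{eq_stable}
E_x(z)\leq E_x(z')+\lambda(Z(z')\setminus Z(z))\quad\text{for all }z'\in\mathcal Z.
\end{equation}
From an unstable leaf, move to a leaf that violates~\eqref{eq_stable}, and repeat. Since $E_x$ strictly decreases, this ends at a stable leaf. Adding the inequalities and using $\lambda(Z''\setminus Z)\leq\lambda(Z''\setminus Z')+\lambda(Z'\setminus Z)$ proves (ii).

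\emph{Two estimates.} Fix $x$. For a node $v$ at level $j+1$, with $0\leq j\leq J$, define its score
\begin{equation}
G(v)=\psi(v)+f_{x,j}(Z(v)).
\end{equation}
Let $v^\star$ be the leaf obtained from $v$ by appending $X_{x,j}(Z(v))$ and then empty blocks, with $v^\star=v$ if $j=0$. At most one penalty is added, so
\begin{equation}\label{eq_upper}
E_x(v^\star)\leq G(v)+w_{j+1}.
\end{equation}
For a leaf $z=(X_J,\ldots,X_1)$, define the additional block $X_0=H_x\setminus Z(z)$ and the tails $Y_j(z)=X_j\cup\cdots\cup X_0$, with $Y_{-1}(z)=\emptyset$. If $z$ equals or descends from $v$, then
\begin{equation}\label{eq_lower}
E_x(z)\geq G(v)+\Delta\,\lambda(Y_{j-1}(z)).
\end{equation}
This is an equality for $j=0$. For $j\geq1$, hypothesis~\eqref{eq_hyp} and the nonnegativity of the penalties give
\begin{equation*}
E_x(z)\geq\psi(v)+u_x(Z(v)\cup Y_j(z))+\sum_{k=0}^j\theta_k\lambda(X_k).
\end{equation*}
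As $\theta_k\geq\theta_j+\Delta$ for $k<j$, the last sum is at least $\theta_j\lambda(Y_j(z))+\Delta\lambda(Y_{j-1}(z))$. The definition of $f_{x,j}$ now gives~\eqref{eq_lower}.

\emph{Structure of stable leaves.} Let $z$ be stable at $x$, and denote by $v_j$ its ancestor at level $j$, so that $v_1=z$. We claim that, for $j=J,\ldots,0$ and every leaf $z'$ in the subtree of $v_{j+1}$,
\begin{equation}\label{eq_claim}
E_x(z')\leq E_x(z)\ \Longrightarrow\ \lambda(Y_j(z'))\leq w_j.
\end{equation}
Observe first that~\eqref{eq_claim} at a given $j$ implies
\begin{equation}\label{eq_near}
E_x(z)\leq E_x(z')+w_j
\end{equation}
for all leaves $z'$ in that subtree. This is clear if $E_x(z')>E_x(z)$. Otherwise it follows from~\eqref{eq_stable}, because $Z(z')\setminus Z(z)\subseteq Y_j(z')$.

The claim holds at $j=J$ since $w_J=\lambda([m])$. Assume it at some $j\geq1$, and let $z'$ be a leaf in the subtree of $v_j$ with $E_x(z')\leq E_x(z)$. Applying~\eqref{eq_lower}, \eqref{eq_near} and~\eqref{eq_upper} at the node $v_{j+1}$ yields
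\begin{align*}
G(v_{j+1})+\Delta\lambda(Y_{j-1}(z'))&\leq E_x(z')\leq E_x(z)\\
&\leq E_x(v_{j+1}^\star)+w_j\\
&\leq G(v_{j+1})+w_{j+1}+w_j.
\end{align*}
Since $w_{j+1}+w_j=\Delta w_{j-1}$, the claim holds at $j-1$.

Taking $j=0$ and $z'=z$ in~\eqref{eq_claim} gives $\lambda(H_x\setminus Z(z))\leq w_0<\min_i\lambda_i$, which proves (iii). In addition, for $1\leq j\leq J$ and any child $v$ of $v_{j+1}$, the same three inequalities give
\begin{equation}\label{eq_band}
G(v_j)\leq E_x(z)\leq E_x(v^\star)+w_j\leq G(v)+2w_j.
\end{equation}
Mark the root. Recursively, mark a node at level $j$ if its parent is marked and its score is within $2w_j$ of the least score among the children of that parent. By~\eqref{eq_band}, every stable leaf is marked. It remains to choose the penalties so that at most $L$ leaves are marked for each $x$.

\emph{Random penalties.} Put $\varepsilon=(2Q)^{-1/L}$. For every node $v$ at level $j$ whose last block is nonempty, draw an independent exponential variable $e_v$ with mean $4Jw_j/\varepsilon$. For the moment, give $v$ the penalty $w_{j+1}-e_v$, even if it is negative, and mark nodes by the rule above.

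Fix $x$ and a node at level $j+1$. After subtracting the potential of this node, the scores of its children are a constant $g_\emptyset$ for the empty block, and independent variables $g_v=c_v-e_v$ with deterministic $c_v$ for the others. Let $M$ be the number of these scores within $2w_j$ of their minimum $g_{\min}$. We show that
\begin{equation}\label{eq_geometric}
\Prob(M>k)\leq(1-e^{-\varepsilon/J})^k,\qquad k\geq1.
\end{equation}
For a set $A$ of $k$ children with nonempty last block, define
\begin{equation}
\tau_A=\min\Big\{g_\emptyset+2w_j,\ \min_{v\notin A}g_v\Big\},
\end{equation}
where the inner minimum runs over the remaining random scores and may be $+\infty$. Suppose that $M>k$, and let $A$ index the $k$ smallest random scores. These are at most $g_{\min}+2w_j\leq g_\emptyset+2w_j$, and hence at most $\tau_A$. Some further score, possibly $g_\emptyset$, is at most $g_{\min}+2w_j$, so $\tau_A\leq g_{\min}+4w_j$. Thus $g_v\in[\tau_A-4w_j,\tau_A]$ for all $v\in A$.

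For fixed $A$, the threshold $\tau_A$ is independent of the scores in $A$. The memoryless property of the exponential law gives
\begin{multline*}
\Prob\big(g_v\in[\tau_A-4w_j,\tau_A]\ \forall v\in A\big)\\
\leq(1-e^{-\varepsilon/J})^k\,\Prob(g_v\leq\tau_A\ \forall v\in A).
\end{multline*}
The event on the right implies that $A$ indexes the $k$ smallest random scores. These events are therefore disjoint up to null sets, and summing over $A$ proves~\eqref{eq_geometric}.

So $M$ is stochastically dominated by a geometric variable on $\{1,2,\ldots\}$ with success probability $e^{-\varepsilon/J}$, and different parents use independent variables. The sum of a geometric number of independent, identically distributed geometric variables is geometric, and the success probabilities multiply. By induction, the number of marked nodes at any level is dominated by a geometric variable with success probability $e^{-\varepsilon}$. Its mean is less than $3$, and
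\begin{equation}
\Prob(\text{more than $L$ marked leaves})\leq\varepsilon^L=\frac1{2Q}.
\end{equation}

Finally, by~\eqref{eq_constants}, a given random penalty is negative with probability $e^{-B\varepsilon/(4J)}=1/(7JQ^2)$. Whether a node is marked is independent of the penalties of its children, at most $Q$ of which are random. There are $J$ levels of parents. Hence the probability that some child of a marked node has a negative penalty is at most $3JQ/(7JQ^2)=3/(7Q)$.

A union bound over the $Q$ elements of $\Omega$ gives a total failure probability of at most $1/2+3/7<1$. Fix an outcome with no failure and raise all negative penalties to zero. No child of a marked node is affected, so the markings do not change for any $x$. The penalties now lie in the required ranges, and (iv) follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

Take a complete $q$-ary tree of depth $h$. Every node other than the root carries an independent uniform tag in $[K]$. There is one constraint for each pair $(u,s)$, where $u$ is a leaf and $s\in[K]^h$.

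The nodes are \emph{reviewed} in depth-first order, each after all its children. The review of $v$ takes one time step for each leaf $u$ in its subtree, so $T+1=(h+1)q^h$. The state at that step is a vector $s\in[K]^h$, and it violates only constraint $(u,s)$. If $v$ has depth $d$, the first $d$ coordinates of $s$ are the tags on the path to $v$. The other coordinates are copied from the preceding action, which is also a vector in $[K]^h$. This is an MDP. Indeed, every tag needed at a step either appears in the previous state or belongs to a node entered for the first time, in which case it is drawn then.

A policy that remembers the tags can always complete $s$ to the true tags on the path to $u$. It violates $(u,s)$ only if $s$ is that vector, which has probability $K^{-h}$. This proves (i).

Now fix a controller in $\Pi_L$ and a node $v$ of depth $d<h$. Let $\xi\in[K]^q$ list the tags of its children. No tags are drawn during the review of $v$. All its states are thus functions of the state and memory at the step before it begins, a pair that takes at most $K^hL$ values. The step for leaf $u$ can repeat an earlier violation only if coordinate $d+1$ equals the tag of the child of $v$ on the path to $u$. This is because all earlier steps for $u$ had that coordinate forced.

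Fix a leaf position within the subtree of a child, and take the leaf at that position under each of the $q$ children. The corresponding values of coordinate $d+1$ form a guess of $\xi$, chosen from a fixed list of at most $K^hL$ vectors. Let $X$ be its number of correct entries. For a fixed vector, the expectation of $K$ raised to the number of correct entries is $(2-1/K)^q$. Summing over the list and using Jensen's inequality, we obtain
\begin{equation}
K^{\E X}\leq\E K^X\leq K^hL\,2^q,
\end{equation}
that is, $\E X\leq q\beta$. Averaging over leaf positions shows that an expected fraction of at least $1-\beta$ of the steps in the review violate a new constraint.

The reviews at each depth take $q^h$ steps in total, and those at depth $h$ always violate a new constraint. Hence $\sum_ip_i\geq q^h(h+1-h\beta)$. This inequality is linear in $p$, so it holds for mixtures. Dividing by $m$ proves (ii).\hfill$\square$

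\subsection{Proof of Theorem~\ref{thm_checkpoint}}\label{app_checkpoint}

\emph{The schedule.} Let $F(k,\rho)=\binom{k+\rho}{k}-1$. We assign to each $c\in\{1,\ldots,F(k,\rho)\}$ an integer $b(c)\in\{0,\ldots,c-1\}$, and call $c,b(c),b(b(c)),\ldots,0$ the chain of $c$. We require that
\begin{enumerate}[(a)]
\item $b(c)$ belongs to the chain of $c-1$;
\item every chain has at most $k$ positive elements;
\item each $j$ satisfies $b(c)<j\leq c$ for at most $\rho$ values of $c$.
\end{enumerate}
There is nothing to assign if $k=0$ or $\rho=0$. Otherwise $F(k,\rho)=F(k,\rho-1)+1+F(k-1,\rho)$. Use the schedule for $(k,\rho-1)$ first, set $b(c_0)=0$ at the next index $c_0$, and finish with the schedule for $(k-1,\rho)$ shifted by $c_0$. The index $c_0$ adds one to the count in (c) for the first part, and one to the chains of the last part. Properties (a)--(c) follow by induction.

\emph{The controller.} Say that an \emph{event} occurs when a constraint is violated for the first time. Let $\ell_t$ be the list, with one entry per event up to time $t$, of the sets of newly violated constraints. Its length $c_t$ is at most $N\leq F(k,\rho)$, and we set $c_{-1}=0$. The pair $(s_t,\ell_t)$ is the state of a finite MDP. By~\cite{derman}, we may replace a given policy $\sigma$ by one of the form $\sigma_t(a\mid s_t,\ell_t)$ without changing $V$ or $p$.

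The new policy $\pi$ holds a fictitious list $\hat\ell_t$, initially empty. On observing $s_t$, it appends the set of elements of $H_t(s_t)$ missing from the list, if there are any. If this raises the length to $c$, it then redraws the list from the conditional law of $\ell_t$ under $\sigma$, given $s_t$, the occurrence of event $c$ at time $t$, and the first $b(c)$ entries. It acts according to $\sigma_t(\cdot\mid s_t,\hat\ell_t)$.

Redrawing a random variable from its conditional law preserves its law. By induction on $t$, the tuple $(s_t,\hat\ell_t,\hat c_{t-1},a_t)$ under $\pi$ has the law of $(s_t,\ell_t,c_{t-1},a_t)$ under $\sigma$. In particular, the conditional laws used are almost surely well defined, $V(\pi)=V(\sigma)$, and $\hat\ell_t$ contains every element of $H_t(s_t)$.

\emph{Failure probabilities.} If $\pi$ violates constraint $i$, then $i$ enters the fictitious list for the first time at some event $c$. It then lies in one of the entries $b(c)+1,\ldots,c$. Under $\sigma$, let $j_i$ be the index of the event at which $i$ is first violated, with $j_i=\infty$ if there is none. A union bound over the time and index of the event, together with the equality of laws, gives
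\begin{align*}
p_i(\pi)&\leq\sum_{c,t}\Prob\big(c_{t-1}<c_t=c,\ b(c)<j_i\leq c\mid\sigma\big)\\
&\leq\sum_c\Prob\big(b(c)<j_i\leq c\mid\sigma\big)\leq\rho\,p_i(\sigma),
\end{align*}
where the last step uses (c).

\emph{Memory.} Draw in advance independent uniform variables for the redrawing and the action at each time, and condition on them. By (a) and induction, the first $b(c)$ entries after event $c$ form the list as it stood just after event $b(c)$. The current list is therefore determined by its length $c$ and by the times and states of the events in the chain of $c$. By (a) these data can be updated at each event, and by (b) they take at most $(N+1)(n(T+1))^k$ values. Thus $\pi$ is a mixture of controllers in $\Pi_L$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_hard}}\label{app_hard}

Take a simple graph on $[\nu]$ with edges numbered $1,\ldots,m$, and an integer $k\geq2$. Put $C=\binom k2$. By the assumption on $\alpha$, we can compute from $k$ an integer $R$ such that $R>2C\alpha(T)$ for $T=R(C+2)-1$. If $m<R$, the clique problem is solved by exhaustive search over sets of edges, so assume that $m\geq R$.

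The MDP has $m$ constraints. It first draws a uniform shift modulo $m$, which stays in the state. It then runs $R$ rounds of $C+2$ steps. A round begins by drawing and displaying a prime $q$, uniform among the first $4T^2\lceil\log_2\nu\rceil$ primes. The agent announces residues $\xi_1,\ldots,\xi_k$ modulo $q$, which the state retains along with $q$ during the round. Next, for each pair $i<j$ in turn, the agent names an edge with endpoints congruent to $\xi_i$ and $\xi_j$. Naming edge $e$ leads to a state that violates only the constraint numbered $e$ plus the shift, modulo $m$. An action that breaks these rules leads to an absorbing state that violates all constraints.

The primes are $O(T^4\log^2\nu)$, and $(\log\nu)^{2k}$ is at most $\nu$ times a computable function of $k$. Hence the MDP can be written down in time $g(k)\nu^{O(1)}$ for a computable $g$. Set $\delta_0=C/m$.

If the graph has a $k$-clique, the agent announces the residues of its vertices and names its edges in every round. This controller is in $\Pi_1$, and the random shift gives $p_i=\delta_0$ for all $i$.

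Suppose that there is no $k$-clique. Consider any policy and any history before the start of a round. The edges named so far have at most $2T$ endpoints. The difference of two endpoints has at most $\log_2\nu$ prime factors. With probability at least $1/2$, the new prime therefore gives distinct residues to all of them. In that case the round cannot be completed with old edges alone, since each $\xi_i$ would identify a single vertex and these vertices would form a clique.

Thus, with probability at least $1/2$, each round either names a new edge or ends in the absorbing state. Since $m\geq R$, the number of violated constraints is at least the number of such rounds. It follows that $\sum_ip_i\geq R/2$, and so some $p_i\geq R/(2m)>\alpha(T)\delta_0$. A polynomial-time algorithm that distinguished the two cases would decide the clique problem in time $g'(k)\nu^{O(1)}$ for a computable $g'$.\hfill$\square$

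\end{document}
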